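# An Elementary Proof of Coverage for Robust Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a statistical model is wrong, one can still ask for a confidence set for the member of the model closest to the truth. Park, Balakrishnan and Wasserman construct such sets from studentized split-sample tests, and bound the coverage error by $O(n^{-\xi/2})$ under $2+\xi$ moments. Their proof rests on the Berry–Esseen theorem for Student's statistic. We give a short proof that uses no form of the Berry–Esseen theorem. The Gaussian noise that the procedure already adds to its scores turns the relevant probability into the expectation of a smooth function, which Taylor's formula and Lindeberg's replacement argument then control. We retain the rate, the moment assumption and the dependence on the noise level, with a constant that is uniform in the confidence level. We also correct two points in the statement of the theorem and show by example that both corrections are needed.

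## 1 Introduction

Statistical models are usually approximations, and inference based on them should remain meaningful when they are wrong. Suppose that $X_1,\dots,X_n$ are i.i.d. from a distribution $P^*$ in a class $\mathcal Q$, and that $\mathcal P$ is a working model that need not contain $P^*$. A divergence $\rho$ singles out a *projection*
$$
\widetilde P\in\operatorname*{arg\,min}_{P\in\mathcal P}\rho(P^*\|P),
$$
and we would like to cover $\widetilde P$ with probability about $1-\alpha$, uniformly over $\mathcal Q$.

Park, Balakrishnan and Wasserman [1] fit a pilot estimate on half of the data, and keep each candidate that does not fit the other half significantly worse than the pilot. Their main guarantee, Theorem 4 of [1], bounds the coverage of this set for a general divergence. Its Kullback–Leibler (KL) case is their Theorem 3.

The difficulty in that theorem comes from the estimated variance. With only $2+\xi$ moments, the sample variance can converge more slowly than the claimed error $n^{-\xi/2}$, so it cannot simply be replaced by its limit. The proof in [1] leaves this step to the theorem of Bentkus and Götze [5].

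We show that the procedure itself supplies a shorter route. To keep the variance positive, it adds independent Gaussian noise to every score. The average of this noise enters the sample mean but is independent of the sample variance. Integrating it out therefore replaces the indicator of acceptance by a normal distribution function, with no approximation error. We can then exchange the scores one at a time for Gaussian variables, and their noisy squares for constants. This single exchange handles both the normal approximation and the estimated variance. Section 4 contains the complete proof.

### 1.1 Related Work

The sets of [1] extend universal inference [2]. The Gaussian perturbation comes from Chakravarti, Balakrishnan and Wasserman [3], and Takatsu and Kuchibhotla [4] study related sets for general optimization problems.

The Berry–Esseen theorem for Student's statistic has been proved by Fourier analysis [5], and by Stein's method with truncation or censoring and concentration inequalities [6, 7]. Another approach linearizes the denominator and applies the classical Berry–Esseen theorem, with truncation when higher moments are absent [8, 9]. These results apply without added noise, so they prove more than the coverage theorem requires. Our argument needs no smoothing inequality, Stein equation, truncation of the scores, or separate treatment of large critical values.

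The replacement method is due to Lindeberg [10]. Combining it with Gaussian smoothing is classical; see, for instance, Bolthausen [11]. It has recently been applied to self-normalized sums in high dimensions [12] and in Wasserstein distance [13]. Smoothly modifying the statistic where its denominator is small is also a familiar device, used for example in [5]. Our contribution is to observe that the sets of [1] are already smoothed exactly, and to obtain from this a short proof that is uniform in the critical value. The reduction to one candidate in Section 4.3 is the idea of Theorem 2 of [1], and the bounded case is Hoeffding's argument [14]. We prove both here.

## 2 Background

Split the sample into $\mathcal D_0$, of size $m$, and $\mathcal D_1$. Let $\widehat P_1\in\mathcal P$ be any estimate computed from $\mathcal D_1$. Write $d(P)=\rho(P^*\|P)$. We take these divergences to be finite, fix a projection $\widetilde P$, and assume the usual measurability. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants.

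### 2.1 Scores of Relative Fit

A score $T(x;P_0,P_1)$ measures the evidence in $x$ that $P_1$ fits better than $P_0$. Put $\mu(P_0,P_1)=\mathbb E_{P^*}T(X;P_0,P_1)$. The two conditions of [1] are required for all $P_0,P_1\in\mathcal P$ and $P^*\in\mathcal Q$.

**Assumption 1.** $T(x;P_0,P_1)=-T(x;P_1,P_0)$.

**Assumption 2.** $c_1\mu(P_0,P_1)\le \nu d(P_0)-d(P_1)$, for fixed constants $c_1>0$ and $\nu\ge1$.

For KL, the score $\log(p_1/p_0)$ satisfies both with $c_1=\nu=1$. In general the target is the set of approximate projections
$$
\widetilde P_\nu=\{P\in\mathcal P: d(P)\le\nu d(\widetilde P)\}.
$$

### 2.2 The Confidence Sets

Fix $\delta>0$ and draw i.i.d. standard normal variables $Z_1,\dots,Z_m$, independently of the data. Let $\overline T(P)$ be the average of $T(X_i;P,\widehat P_1)$ over $\mathcal D_0$. Let $\overline T_\delta(P)$ and $\widehat s_{P,\delta}^{\,2}$ be the mean and variance, with divisor $m$, of the perturbed scores $T(X_i;P,\widehat P_1)+\delta Z_i$.

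Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The two sets of [1] are
$$
\widehat C=\Big\{P\in\mathcal P:\overline T_\delta(P)\le \frac{z_\alpha\widehat s_{P,\delta}}{\sqrt m}\Big\},
\qquad
\widehat C_B=\Big\{P\in\mathcal P:\overline T(P)\le B\sqrt{\frac{\log(1/\alpha)}{2m}}\Big\}.
$$

## 3 Two Corrections to the Statement

Two details of Theorem 4 of [1] must be adjusted before it can be proved. The calculations for this section are in Appendix A.

### 3.1 Exact and Approximate Coverage

The first part of that theorem is printed with the event $\widetilde P\in\widehat C$ for every $\nu$. When $\nu>1$, the event should be $\widetilde P_\nu\cap\widehat C\neq\emptyset$, as it is elsewhere in [1].

**Example 1.** Let $P^*$ be uniform on three points, and let $\mathcal P$ consist of $(7,4,1)/12$ and $(2,8,2)/12$. Use total variation distance and the Scheffé score, for which $\nu=3$. Take the second distribution as the pilot. Then $\mathbb P(\widetilde P\in\widehat C)\to0$.

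### 3.2 The Meaning of the Bound $B$

The second part asserts coverage of $\widehat C_B$ when $T\le B$. Its threshold is valid when $B$ bounds the *length of the range* of $T$. Under the printed hypothesis, one should use $\widehat C_{2B}$.

**Example 2.** Let $P^*=\mathsf{Bern}(0.6)$ and $\mathcal P=\{\mathsf{Bern}(1/4),\mathsf{Bern}(3/4)\}$, with pilot $\mathsf{Bern}(1/4)$. The KL score is at most $B=\log3$. For $m=2$ and $\alpha=0.05$, the coverage of $\widehat C_B$ is $0.84$.

## 4 Coverage of Robust Universal Confidence Sets

We now state the coverage theorem and give its proof.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$.*

1. *Let $0<\xi\le1$, and suppose that $\mathbb E_{P^*}|T(X;P_0,P_1)-\mu(P_0,P_1)|^{2+\xi}\le M$ for all $P_0,P_1\in\mathcal P$ and $P^*\in\mathcal Q$. Then, for an absolute constant $C$,*
$$
\inf_{P^*\in\mathcal Q}\mathbb P_{P^*}\big(\widetilde P_\nu\cap\widehat C\ne\emptyset\big)\ \ge\ 1-\alpha-C\Big(1+\frac{M}{\delta^{2+\xi}}\Big)m^{-\xi/2}.
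$$

2. *If each function $T(\cdot\,;P_0,P_1)$ takes values in an interval of length $B>0$, then*
$$
\inf_{P^*\in\mathcal Q}\mathbb P_{P^*}\big(\widetilde P_\nu\cap\widehat C_B\ne\emptyset\big)\ge1-\alpha .
$$
*If instead $T\le B$, the same holds for $\widehat C_{2B}$.*

*When $\nu=1$, these bounds hold for the event that the set contains $\widetilde P$ itself.*

For an equal split and $\delta\le1$, the error in part 1 is at most $\sqrt2\,C(1+M)\delta^{-(2+\xi)}n^{-\xi/2}$. This is the bound of Theorems 3 and 4 of [1], where $\delta$ is a small constant. That form of the bound cannot hold for arbitrarily large $\delta$ (see Appendix A), whereas the form above holds for every $\delta>0$.

### 4.1 A Taylor Expansion

Fix $z\in\mathbb R$, $\sigma\ge1$ and $q=2+\xi$. The function $\chi(t)=(1-4(t-1)^2)_+^4$ is three times continuously differentiable, takes values in $[0,1]$, vanishes for $t\le1/2$, and has $\chi(1)=1$. For $w\in\mathbb R$ and $v\ge0$, define
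$$
h(w,v)=\chi(v/\sigma^2)\,\Phi(z\sqrt v-w),\qquad L(w)=1+|w|/\sigma .
$$
The point of the next lemma is that its constants do not depend on $z$.

**Lemma 1.** *For $j+k\le3$ we have $|\partial_w^j\partial_v^kh(w,v)|\lesssim L(w)^k$. Moreover, for $a\in\mathbb R$ and $b\ge0$,*
$$
h(w+a,v+b)=h+a\,h_w+\tfrac12a^2h_{ww}+b\,h_v+O\big(L(w)^2(|a|+\sqrt b)^q\big),\tag{1}
$$
*where $h$ and its derivatives on the right are evaluated at $(w,v)$.*

*Proof.* Put $u=z\sqrt v-w$. Its derivatives can be written without $z$:
$$
\partial_wu=-1,\qquad \partial_vu=\frac{u+w}{2v}.
$$
By induction, for $j+k\ge1$,
$$
\partial_w^j\partial_v^k\Phi(u)=v^{-k}\varphi(u)\,\pi_{jk}(u,w),
$$
where $\pi_{jk}$ is a fixed polynomial of degree at most $k$ in $w$. Any power of $u$ times $\varphi(u)$ is bounded. Hence, for $v\ge\sigma^2/2$, this derivative is $O((1+|w|)^k\sigma^{-2k})=O(L^k)$, where $L=L(w)$. The derivatives of $\chi(v/\sigma^2)$ are $O(1)$, so the product rule gives the first claim.

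Let $r=|a|+\sqrt b$. If $r\le1$, then $L(w')\le2L$ for $w'$ between $w$ and $w+a$. Expanding first in $v$ and then in $w$, we find that the remainder in (1) is
$$
O(L^2b^2+L|a|b+|a|^3)=O(L^2r^3).
$$
If $r>1$, bounding each term separately shows that the remainder is $O(1+|a|+a^2+Lb)=O(L^2r^2)$. Since $2<q\le3$, it is $O(L^2r^q)$ in both cases. $\square$

### 4.2 The Perturbed Studentized Mean

We next apply the expansion to a single test, with the noise level scaled to one.

**Proposition 1.** *Let $U_1,\dots,U_m$ be i.i.d. with mean zero, independent of $Z_1,\dots,Z_m$, and suppose that $K=1+\mathbb E|U_1|^q$ is finite. Put $Y_i=U_i+Z_i$ and $s^2=m^{-1}\sum_i(Y_i-\overline Y)^2$. For an absolute constant $C$ and every $z\in\mathbb R$,*
$$
\mathbb P(\sqrt m\,\overline Y\le zs)\ge\Phi(z)-CKm^{-\xi/2}.
$$

*Proof.* Use Lemma 1 with $\sigma^2=\mathbb EY_1^2=1+\mathbb EU_1^2$, and note that $\sigma\le\sigma^q\le\mathbb E|Y_1|^q\lesssim K$. Put $W=\sqrt m\,\overline U$ and $V=m^{-1}\sum_iY_i^2$.

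*Integrating out the noise.* The pair $(W,s)$ is a function of the $U_i$ and the residuals $Z_i-\overline Z$. It is therefore independent of the standard normal variable $\sqrt m\,\overline Z$. Since $\sqrt m\,\overline Y=W+\sqrt m\,\overline Z$,
$$
\mathbb P(\sqrt m\,\overline Y\le zs)=\mathbb E\,\Phi(zs-W)\ge\mathbb E\,h(W,s^2).\tag{2}
$$
Now $s^2=V-\overline Y^2$, so the bounds on $h$ and $h_v$ give
$$
|h(W,s^2)-h(W,V)|\lesssim\min\{1,L(W)\overline Y^2\}\le L(W)|\overline Y|.\tag{3}
$$
We have $\mathbb EW^2\le\sigma^2$, and hence $\mathbb EL(W)^2\le4$. By Cauchy–Schwarz, the right side of (3) has mean at most $2\sigma/\sqrt m\lesssim Km^{-\xi/2}$.

*Replacing the scores.* Take i.i.d. $G_i\sim N(0,\sigma^2-1)$, independent of everything else, and define
$$
A_i=\Big(\frac{U_i}{\sqrt m},\frac{Y_i^2}{m}\Big),\qquad
A_i'=\Big(\frac{G_i}{\sqrt m},\frac{\sigma^2}{m}\Big),\qquad
S_i=\sum_{j<i}A_j'+\sum_{j>i}A_j .
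$$
Then $\sum_iA_i=(W,V)$ and $\sum_iA_i'=(G,\sigma^2)$, with $G\sim N(0,\sigma^2-1)$. At the second of these,
$$
\mathbb E\,h(G,\sigma^2)=\mathbb P(Z_1+G\le z\sigma)=\Phi(z).
$$
Telescoping gives
$$
\mathbb E\,h(W,V)-\Phi(z)=\sum_{i=1}^m\mathbb E\big[h(S_i+A_i)-h(S_i+A_i')\big].\tag{4}
$$

Expand both terms of the $i$th summand by (1) around $S_i$, which is independent of $A_i$ and $A_i'$. Whether $(a,b)$ is $A_i$ or $A_i'$, we have
$$
\mathbb Ea=0,\qquad \mathbb Ea^2=\frac{\sigma^2-1}{m},\qquad \mathbb Eb=\frac{\sigma^2}{m},\qquad \mathbb E(|a|+\sqrt b)^q\lesssim Km^{-q/2}.
$$
The first three identities make the Taylor polynomials cancel in expectation. The first coordinate of $S_i$ has second moment at most $\sigma^2$, so the weight $L^2$ in the remainders has mean at most $4$. By independence, each summand is $O(Km^{-q/2})$. Thus (4) is $O(Km^{-\xi/2})$, which with (2) and (3) proves the claim. $\square$

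### 4.3 From One Test to a Confidence Set

It remains to find one member of $\widetilde P_\nu$ whose score against the pilot has nonpositive mean.

*Proof of Theorem 1.* Fix $P^*$ and condition on $\mathcal D_1$. Define
$$
P^\circ=\begin{cases}\widetilde P,&\text{if }\nu d(\widetilde P)\le d(\widehat P_1),\\ \widehat P_1,&\text{otherwise.}\end{cases}
$$
Then $P^\circ\in\widetilde P_\nu$, and $P^\circ=\widetilde P$ whenever $\nu=1$. The scores $T_i=T(X_i;P^\circ,\widehat P_1)$ on $\mathcal D_0$ are i.i.d. with mean $\mu\le0$. This follows from Assumption 2 in the first case and from Assumption 1 in the second.

For part 1, apply Proposition 1 to $U_i=(T_i-\mu)/\delta$ with $z=z_\alpha$. Here $K\le1+M/\delta^q$, and
$$
\overline T_\delta(P^\circ)=\mu+\delta\overline Y\le\delta\overline Y,\qquad \widehat s_{P^\circ,\delta}=\delta s .
$$
Hence $\sqrt m\,\overline Y\le z_\alpha s$ implies $P^\circ\in\widehat C$, which gives the required bound.

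For part 2, let $\psi(\lambda)=\log\mathbb Ee^{\lambda T_1}$, so that $\psi(0)=0$ and $\psi'(0)=\mu\le0$. The second derivative $\psi''$ is the variance of a tilted law on an interval of length $B$, and so is at most $B^2/4$. Thus $\psi(\lambda)\le\lambda^2B^2/8$ for $\lambda\ge0$. Markov's inequality with $\lambda=4t/B^2$ gives
$$
\mathbb P(\overline T(P^\circ)>t)\le e^{-2mt^2/B^2},
$$
and the right side equals $\alpha$ at the threshold defining $\widehat C_B$. If only $T\le B$ is assumed, antisymmetry puts $T$ in $[-B,B]$, and we use $2B$ in place of $B$.

None of these bounds depends on $\mathcal D_1$ or $P^*$. Averaging over $\mathcal D_1$ completes the proof. $\square$

The same $P^\circ$ gives Theorems 1 and 2 of [1]. Their tests have level $\alpha$ whenever $\nu d(P_0)\le d(P_1)$ or $P_0=P_1$, and the pair $(P^\circ,\widehat P_1)$ is always of one of these two kinds.

## 5 Size of the Confidence Sets

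For completeness, we record the accompanying size bound, which follows from the standard argument for empirical risk minimization. With i.i.d. uniform signs $\varepsilon_i$, let
$$
\mathfrak R_n=\mathbb E\sup_{P_0,P_1\in\mathcal P}\frac1n\sum_{i=1}^n\varepsilon_iT(X_i;P_0,P_1).
$$

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and $m=n/2$. For any $\kappa\in(0,1)$, with probability at least $1-\kappa$, every $P\in\widehat C_B$ satisfies*
$$
d(P)-\nu d(\widetilde P)\le\nu\big(d(\widehat P_1)-d(\widetilde P)\big)+c_1\Big(\frac{4\mathfrak R_n}{\kappa}+B\sqrt{\frac{\log(1/\alpha)}{n}}\Big).
$$

The proof is in Appendix B. If the pilot has excess divergence $O_{P^*}(\eta_n)$, we obtain the rate $\eta_n+\mathfrak R_n+B\sqrt{\log(1/\alpha)/n}$ of Theorem 5 of [1], for the quantity bounded in its proof. That theorem is phrased in terms of a directed divergence between sets. The two formulations agree when $\sup_{P\in\widetilde P_\nu}d(P)=\nu d(\widetilde P)$, and in particular when $\nu=1$.

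## 6 Discussion

In [1], the added noise serves only to bound the variance from below. We have used its Gaussian form as well, and this reduces the coverage theorem to a Taylor expansion and three matching moments.

The argument does not reprove the theorem of Bentkus and Götze, since it says nothing when $\delta=0$. It measures the moment $M$ against the noise level $\delta$ rather than against the standard deviation of the perturbed score. The coverage theorem of [1] does the same, because the variance of the unperturbed score can be arbitrarily small for candidates near the pilot. This is why the elementary argument recovers its full bound.

## A Proofs from Section 3

**Example 1.** With $A=\{p_0>p_1\}$, the Scheffé score [15] is
$$
T(x;P_0,P_1)=\tfrac12\big(P_0(A)+P_1(A)\big)-\mathbb 1_A(x).
$$
It is bounded. It is antisymmetric on our model because the two mass functions differ at every point. Assumption 2 holds with $c_1=2$ and $\nu=3$, since
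$$
2\mu(P_0,P_1)=2\big(P_0(A)-P^*(A)\big)-\mathsf{TV}(P_0,P_1)\le2d(P_0)-\big(d(P_1)-d(P_0)\big).
$$
The two members of $\mathcal P$ are at distances $1/4$ and $1/3$ from $P^*$, so the first is $\widetilde P$. For the pair $(\widetilde P,\widehat P_1)$, the set $A$ consists of the first point, and $\mu=9/24-1/3=1/24$. By the law of large numbers, $\overline T_\delta(\widetilde P)\to1/24$ while the threshold tends to zero.

**Example 2.** Here $\nu=1$, and the unique projection is $\mathsf{Bern}(3/4)$. Its score against the pilot is $B$ at $x=0$ and $-B$ at $x=1$. The threshold $B\sqrt{(\log20)/4}$ lies strictly between $0$ and $B$. The projection is therefore excluded exactly when both observations are zero, which has probability $0.16$.

**Large noise levels.** Take a one-point model, so that $T=0$ and $M=0$, and let $m=2$. For every $\delta$, the studentized statistic is $\sqrt2$ times a standard Cauchy variable. At $\alpha=0.05$ the coverage is $\frac12+\frac1\pi\arctan(z_\alpha/\sqrt2)<0.78$. No error bound that vanishes as $\delta\to\infty$ can therefore hold.

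## B Proofs from Section 5

*Proof of Proposition 2.* Let
$$
\Delta=\sup_{P_0,P_1\in\mathcal P}\Big(\mu(P_0,P_1)-\frac1m\sum_{X_i\in\mathcal D_0}T(X_i;P_0,P_1)\Big),
$$
which is nonnegative because we may take $P_0=P_1$. Let $t$ be the threshold defining $\widehat C_B$. For $P\in\widehat C_B$, the two assumptions give
$$
d(P)-\nu d(\widehat P_1)\le-c_1\mu(\widehat P_1,P)=c_1\mu(P,\widehat P_1)\le c_1(t+\Delta).
$$
To bound $\mathbb E\Delta$, replace $\mu$ by an average over an independent copy of $\mathcal D_0$ using Jensen's inequality, and insert random signs in the resulting symmetric differences. This gives the usual symmetrization bound $\mathbb E\Delta\le2\mathfrak R_m$. Jensen's inequality over the last $n-m$ signs gives $m\mathfrak R_m\le n\mathfrak R_n$, so $\mathbb E\Delta\le4\mathfrak R_n$. Markov's inequality completes the proof. $\square$
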